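# Minimax robust template estimation for functional data with phase variability using a smoothed band depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cleveland, Zhao and Wu (2018) stated a consistency theorem for a template estimator based on the band depth median of time warping functions. We determine how accurately this template can be estimated when a fraction $\varepsilon<1/2$ of the $n$ curves is replaced by arbitrary outliers. We assume fully observed curves, a Lipschitz template with no flat pieces, uniformly smooth warpings, quadratic decay of their depth in a Sobolev norm, an $s$-smooth conditional density ($s\ge1$) for one scalar phase coordinate, and $s+1$ amplitude moments. The minimax risk in the uniform norm is then of order

$$n^{-s/(2s+1)}+\varepsilon^{s/(s+1)},$$

with no logarithmic factor. This is the rate for estimating a univariate density at one point, although the warpings may vary in infinitely many dimensions. It is attained by maximizing a kernel-smoothed band depth, tuned with the known values of $s$, $\varepsilon$ and the smoothness bound on the warpings. For bands of two curves, we derive the Sobolev decay from $\mathbb L^2$ decay and a contact condition.

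**Keywords:** Functional data analysis; Template estimation; Time warping; Band depth; Minimax rate

## 1. Introduction

Functional observations often share a pattern but differ in timing. Registration removes this phase variability by aligning the observations to a template. A standard model (Kurtek et al., 2011) is

$$f_i(t)=c_i\,(g\circ\gamma_i)(t)+e_i,\qquad t\in[0,1],\quad i=1,\dots,n,\tag{1}$$

with random warpings $\gamma_i$, scalings $c_i>0$ and translations $e_i$. The template is identified only after a center of the warpings has been fixed. When the center is a mean, root-$n$ theory is available (Chakraborty and Panaretos, 2021), but means are sensitive to outliers.

Cleveland et al. (2018) used the band depth median of López-Pintado and Romo (2009) as the center. Their Theorem 1 states that, if the population median of the warpings is the identity, the average of the aligned curves converges almost surely to

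$$g^*=E(c_1)\,g+E(e_1).$$

That theorem gives no rate and does not allow contamination. Its proof also takes the convergence of the sample median for granted. This step is delicate, because sample band depth need not be uniformly consistent (Gijbels and Nagy, 2015).

Depth-based templates were also studied by Arribas-Gil and Romo (2012). Arribas-Gil and López-Pintado (2026) recently extended that work to general depths and multivariate curves. They deduce consistency from the consistency of the sample median and examine outliers by simulation. We know of no earlier convergence rate or minimax lower bound for a template identified by band depth.

In this paper we obtain both. Under the regularity conditions (A1)–(A3) below, and for every order $J\ge2$ of the depth, we construct an estimator with uniform error of order $n^{-s/(2s+1)}+\varepsilon^{s/(s+1)}$. We prove that no estimator has a smaller worst-case order. For $J=2$, contamination can displace the ordinary population median by order $\sqrt\varepsilon$, which is worse whenever $s>1$. We also prove a consistency theorem that needs no regularity of the warping law, provided the median is unique in a compactification of the warping space.

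Several ingredients come from earlier work. Smoothing a discontinuous criterion with a higher-order kernel goes back to Horowitz (1992). Gijbels and Nagy (2015) smoothed the band indicator in a different way to obtain uniform consistency. Registration by local variation is taken from Chakraborty and Panaretos (2021); see also Dupuy et al. (2011). Liu and Gao (2019) found the same rate for a contaminated density at a point, and our lower bound uses the bump perturbation familiar from that problem. What is new is that an entire deepest curve can be estimated at this one-dimensional rate. The reason is that band depth penalizes the slope of a perturbation as well as its size.

Section 2 presents the framework, the algorithm and the theorems. Section 3 gives examples, and Section 4 concludes. All proofs are in the Appendices.

## 2. Methods

### 2.1. Phase variability and the observation model

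Let $\Gamma$ be the group of increasing $C^1$ diffeomorphisms of $[0,1]$, with identity $\gamma_{id}$. The Fisher–Rao distance on $\Gamma$ is $d_{FR}(\gamma,\mu)=\arccos\int_0^1\sqrt{\dot\gamma\dot\mu}$ (Srivastava et al., 2011).

In (1), the triples $(c_i,e_i,\gamma_i)$ are i.i.d. with $\gamma_i\in\Gamma$. The three components may depend on one another. The template $g$ is absolutely continuous and is not constant on any interval; without the last condition, a curve does not determine its warping. We normalize $\min g=0$ and $\max g=1$, which leaves $g^*$ unchanged.

An adversary may inspect the sample and replace at most $\varepsilon n$ curves by arbitrary functions, where $0\le\varepsilon<1/2$. The remaining curves are called *clean*.

For an increasing homeomorphism $\theta$ of $[0,1]$, put

$$\lambda(\theta)(t)=\operatorname{logit}\theta(t)-\operatorname{logit}t,\qquad 0<t<1.$$

If $\theta\in\Gamma$, then $h=\lambda(\theta)$ extends continuously to $[0,1]$. When $h$ is $C^1$,

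$$\theta=\frac{te^h}{1-t+te^h},\qquad \dot\theta=\frac{e^h\{1+t(1-t)\dot h\}}{(1-t+te^h)^2}.\tag{2}$$

Hence every $C^1$ function with $\|\dot h\|_\infty<4$ lies in $\lambda(\Gamma)$. We write $\sigma_z$ for the warping with $\lambda(\sigma_z)\equiv z$.

For $0<M<\infty$ define

$$\Gamma_M=\{\gamma\in\Gamma\cap C^3:\|\log\dot\gamma\|_{C^2}<M\},\qquad \mathcal H=\{\lambda(\mu\circ\gamma^{-1}):\mu,\gamma\in\Gamma_M\},$$

and let $\Gamma_\infty=\Gamma$. There is $R=R(M)$ such that $|h|,|\dot h|,|\ddot h|\le R$ for all $h\in\mathcal H$. Indeed, $\theta=\mu\circ\gamma^{-1}$ is bounded in $C^3$ and has derivative bounded below. So $\theta(t)/t=\int_0^1\dot\theta(tu)\,du$ is bounded in $C^2$ and bounded below, and the same holds for $(1-\theta(t))/(1-t)$.

We write $\|h\|_H^2=\|h\|_2^2+\|\dot h\|_2^2$, so that $\|h\|_\infty\le\sqrt2\|h\|_H$. We also write $\omega(h)=\max h-\min h$.

### 2.2. Framework for smoothed phase band depth

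#### 2.2.1. Notation and assumptions

Fix $J\ge2$. Let $I(h;x_1,\dots,x_j)$ be the indicator that $\min_i x_i\le h\le\max_i x_i$ everywhere.

**Definition 1.** Put $\xi_i=\lambda(\gamma_i^{-1})$. The **population phase band depth** is

$$D(h)=\sum_{j=2}^J E\,I(h;\xi_1,\dots,\xi_j).$$

Band inclusion is preserved by $\lambda$ and by inversion of warpings (Cleveland et al., 2018, Proposition 2). Thus $D(\lambda(\theta))$ is the ordinary band depth of $\theta^{-1}$ under the law of $\gamma_1$.

Write $\xi=\xi_1=Z+Y$, where $Z=\int_0^1\xi$. Fix $s\ge1$ and let $l=\lceil s\rceil-1$. Our assumptions are the following.

* **(A1)** $\gamma_1\in\Gamma_M$ almost surely. Given $Y$, the variable $Z$ has a density $p_Y$ on $\mathbb R$. Its derivatives of orders $0,\dots,l$ are bounded by $L$, and $p_Y^{(l)}$ is $(s-l)$-Hölder with constant $L$.
* **(A2)** $\gamma_{id}$ is the unique band depth median in $\Gamma$, and $D(0)-D(h)\ge\kappa\|h\|_H^2$ for $h\in\mathcal H$.
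* **(A3)** $g$ is $L$-Lipschitz, and $Ec_1^{s+1}+E|e_1|^{s+1}\le L$.

Let $\mathcal P$ be the class of models satisfying (A1)–(A3). No density, symmetry or finite-dimensional form is required of $Y$. Unless stated otherwise, the constants in $C$, $\lesssim$ and $\asymp$ depend only on the parameters of the class and on the kernel $K$ below.

Let $K$ be bounded and supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,l$. Put $K_b(u)=K(u/b)/b$.

**Definition 2.** For $0<b\le1$, let

$$k_b(h;x_1,\dots,x_j)=\int_{\mathbb R^j} I(h;x_1+u_1,\dots,x_j+u_j)\prod_{i=1}^jK_b(u_i)\,du,$$

and let $k_0=I$. The **smoothed sample band depth** is

$$D_{n,b}(h;x_1,\dots,x_n)=\sum_{j=2}^J\binom nj^{-1}\sum_{i_1<\dots<i_j}k_b(h;x_{i_1},\dots,x_{i_j}).$$

We put $D_b(h)=E\,D_{n,b}(h;\xi_1,\dots,\xi_n)$.

#### 2.2.2. Mathematical properties

The first property controls the sensitivity, variance and bias of the smoothed depth.

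**Proposition 1.** *Let $0<b\le1$, $2\le j\le J$ and $\delta=\|h-h'\|_\infty$, where $h,h'$ are bounded continuous functions.*

1. *For arbitrary continuous functions $x_i$ on $(0,1)$, $|k_b(h;x_1,\dots,x_j)-k_b(h';x_1,\dots,x_j)|\lesssim\delta/b$.*
2. *Under (A1), $E\{k_b(h;\xi_1,\dots,\xi_j)-k_b(h';\xi_1,\dots,\xi_j)\}^2\lesssim\delta^2/b$.*
3. *Under (A1), $|(D_b-D)(h)-(D_b-D)(h')|\lesssim b^s\delta$.*

The second property explains the derivative in (A2). It uses the following contact condition, for some $\nu>0$.

* **(C)** $P(\xi\ge0\text{ everywhere})\ge\nu$, and for every Borel set $S\subset(0,1)$,
$$E\big[p_Y(-\max Y)\,\mathbf 1\{Y\text{ has a unique maximizer, and it lies in }S\}\big]\ge\nu|S|.$$

In words, curves that touch zero from below can do so anywhere in the interval.

**Proposition 2.** *Let $J=2$. Assume (A1) and (C), and suppose that $\gamma_{id}$ maximizes the band depth over $\Gamma$. Then*

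$$\|\dot h\|_2^2\lesssim D(0)-D(h)+\|h\|_2^2,\qquad h\in\mathcal H.$$

*In particular, quadratic decay of $D$ in $\|\cdot\|_2$ on $\mathcal H$ implies quadratic decay in $\|\cdot\|_H$.*

#### 2.2.3. Sensitivity of the unsmoothed median

A small cluster of identical outliers can capture the ordinary median.

**Proposition 3.** *Let $J=2$ and assume (A1) and (A2). For each $0<\varepsilon<1/2$ there is $z\asymp\sqrt\varepsilon$ with the following property. If the law of $\gamma_1$ is mixed with a point mass of weight $\varepsilon$ at $\sigma_{-z}$, then the unique band depth median of the mixture is $\sigma_{-z}$.*

### 2.3. Robust template estimation and large sample theory

#### 2.3.1. Estimation algorithm

The algorithm has a bandwidth $b$, a smoothness bound $M$ and a truncation level $T$. Let $[x]_T=\max\{-T,\min(x,T)\}$ and $V_f(t)=\int_0^t|\dot f|\big/\int_0^1|\dot f|$.

**Algorithm 1.** Given the possibly contaminated curves $f_1,\dots,f_n$:

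1. If $f_i$ is absolutely continuous and is not constant on any interval, set
$$\gamma_i^*=V_{f_i}^{-1},\quad \hat c_i=\omega(f_i),\quad \hat e_i=\min f_i,\quad m_i=(f_i\circ\gamma_i^*-\hat e_i)/\hat c_i.$$
Otherwise set $\gamma_i^*=m_i=\gamma_{id}$ and $\hat c_i=\hat e_i=0$.
2. Let $m$ be the function that occurs more than $n/2$ times among the $m_i$.
3. Call an increasing homeomorphism $x$ of $[0,1]$ *admissible* if $x\circ(\gamma_i^*)^{-1}\in\Gamma_M$ for more than $n/2$ indices $i$.
4. Choose an admissible $x=\bar\gamma_n$ that maximizes $D_{n,b}(\lambda(x);\lambda(\gamma_1^*),\dots,\lambda(\gamma_n^*))$ to within $1/n$.
5. With $\hat c=n^{-1}\sum_i[\hat c_i]_T$ and $\hat e=n^{-1}\sum_i[\hat e_i]_T$, return
$$\tilde\gamma_i=\bar\gamma_n\circ(\gamma_i^*)^{-1},\qquad \hat g=\hat c\,(m\circ\bar\gamma_n^{-1})+\hat e.$$

Appendix B.1 shows that these steps are well defined under the model. With $b=0$, $M=T=\infty$ and no outliers, the output is that of Algorithm 1 of Cleveland et al. (2018), with the depth maximized over all warpings up to the tolerance $1/n$.

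#### 2.3.2. Large sample theory

Let $r=\max\{n^{-s/(2s+1)},\varepsilon^{s/(s+1)}\}$.

**Theorem 1.** *Let $s\ge1$, $n\ge J\ge2$ and $0\le\varepsilon<1/2$.*

*(a) Run Algorithm 1 with $b=r^{1/s}$, $T=1/b$ and the constant $M$ of (A1). For every model in $\mathcal P$ and every adversary,*

$$E\Big[\|\hat g-g^*\|_\infty+\max_{i\ \mathrm{clean}}d_{FR}(\tilde\gamma_i,\gamma_i)\Big]\le Cr.$$

*(b) Suppose $M\ge M_0(s,J)$, $L\ge L_0(s,J)$ and $0<\kappa\le\kappa_0(s,J,M)$. Then*

$$\inf_{\check g}\ \sup_{\mathcal P,\ \mathrm{adversaries}}E\|\check g-g^*\|_\infty\ge r/C,$$

*where the infimum is over all estimators. This bound holds already when $c_i=1$ and $e_i=0$.*

**Corollary 1.** *For $J=2$, Theorem 1 remains true if the inequality in (A2) is replaced by (C) together with $D(0)-D(h)\ge\kappa\|h\|_2^2$ on $\mathcal H$. In part (b), $\nu$ must be sufficiently small.*

We next drop (A1)–(A3). Rotate the graph of a warping clockwise by $\pi/4$, as in Section 4.2 of Cleveland et al. (2018). The result belongs to the compact set $\Lambda$ of 1-Lipschitz functions on $[0,\sqrt2]$ that vanish at both endpoints. The rotation does not change the side of an increasing graph on which a point lies, so it preserves band inclusion. Band depth therefore extends to $\Lambda$, where $\gamma_{id}$ corresponds to $0$.

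**Theorem 2.** *Suppose that $0$ is the unique maximizer of the population band depth over $\Lambda$, and that $Ec_1+E|e_1|<\infty$. Let the contamination fraction be $\varepsilon_n\to0$. Run Algorithm 1 with $b=0$, $M=\infty$ and $T=T_n$, where $T_n\to\infty$ and $\varepsilon_nT_n\to0$. Then $\|\hat g-g^*\|_\infty\to0$ almost surely.*

## 3. Examples

Fix an even, compactly supported $C^\infty$ density $p$ that equals $1/2$ on $[-3/4,3/4]$. Let $\Phi$ be its distribution function.

**Proposition 4.** *Let $J=2$ and $\xi=Z+Y$, where $Z$ has density $p$ and is independent of $Y$. Suppose that:*

* *$Y$ and $-Y$ have the same law, and $\int_0^1Y=0$;*
* *$Y$ is uniformly bounded in $C^3$, with $\|Y\|_\infty\le1/8$ and $\|\dot Y\|_\infty\le3$;*
* *$Y$ has an almost surely unique maximizer, whose density on $(0,1)$ is bounded below.*

*Then, for every $s\ge1$, conditions (A1), (A2) and (C) hold with suitable constants.*

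For instance, $Y$ may be any small, smooth, symmetric, stationary process of period one with zero integral and a unique maximum in each period. Such laws can have infinite-dimensional support. Appendix C gives members of $\mathcal P$ for every $J$.

Now take $Y(t)=\frac18\cos2\pi(t-\Theta)$ with $\Theta$ uniform, and let $g(t)=t$, $c_i=1$, $e_i=0$. Suppose the sample median is taken to be the deepest *observed* warping, as is common. The estimator of Cleveland et al. (2018) then returns one of the curves $f_i=\gamma_i$. These lie in a compact set that excludes $\gamma_{id}$, so that version of the estimator is inconsistent. Theorem 1 applies to the same model for every $s$.

## 4. Conclusion and discussion

Over the class $\mathcal P$, the band depth template has minimax risk of order $n^{-s/(2s+1)}+\varepsilon^{s/(s+1)}$. For each fixed $s$, a uniform root-$n$ rate is impossible, but the two exponents approach $1/2$ and $1$ as $s$ grows.

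Theorem 1 needs more regularity than a consistency statement does, and its estimator uses $s$, $M$ and an upper bound on the contamination fraction. For $J\ge3$, the Sobolev decay in (A2) is assumed and is not derived from a weaker condition. We do not treat measurement noise or discrete sampling, and we make no claim about the computational cost of Step 4.

## Appendix A. Proofs of the four propositions

### A.1. Proof of Proposition 1

Let $q$ be bounded and supported in $[-A,A]^j$, and write $x+u=(x_1+u_1,\dots,x_j+u_j)$. We first show that

$$\int|I(h;x+u)-I(h';x+u)|\,|q(u)|\,du\le2(4A)^{j-1}\|q\|_\infty\,\delta.\tag{3}$$

Substitute $u_i=w+v_i$ with $v_1=0$, so that $|v_i|\le2A$ on the support of $q$. For fixed $v$, the indicator $I(h;x+u)$ equals one exactly when

$$\sup_t\{h-\max_i(x_i+v_i)\}\le w\le\inf_t\{h-\min_i(x_i+v_i)\}.$$

Replacing $h$ by $h'$ moves each finite endpoint by at most $\delta$ and leaves infinite endpoints unchanged. The two indicators therefore differ on a set of $w$ of length at most $2\delta$. This proves (3).

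Part 1 is (3) with $q=\prod_iK_b(u_i)$ and $A=b$.

For part 2, condition on $Y_1,\dots,Y_j$. Each $p_{Y_i}$ is supported in $[-R,R]$. Apply (3) with $x_i=Y_i$, $A=R+1$ and $q=\prod_i(p_{Y_i}*|K_b|)(u_i)$. This bounds the expected absolute difference by $C\delta$. Multiplying by the bound in part 1 gives the claim.

For part 3, Taylor's formula gives $\|p_Y*K_b-p_Y\|_\infty\lesssim b^s$. Apply (3) with $q=\prod_i(p_{Y_i}*K_b)(u_i)-\prod_ip_{Y_i}(u_i)$. ∎

### A.2. Proof of Proposition 2

Let $F(h)=P(\xi\le h)$ and $G(h)=P(\xi\ge h)$, where the inequalities hold on all of $[0,1]$. Under (A1), for $J=2$ and continuous $h$,

$$D(h)=2F(h)G(h).\tag{4}$$

To see this, note that each $\xi(t)$ has a density. So almost surely $\xi_1-h$ has no rational zero. If it takes both signs, the closures of $\{\xi_1>h\}$ and $\{\xi_1<h\}$ are nonempty and cover $[0,1]$. They therefore have a first common point $t_0$, which depends only on $\xi_1$. Band inclusion then forces $\xi_2(t_0)=h(t_0)$, an event of probability zero. Hence, up to a null event, inclusion means that the two curves lie on opposite sides of $h$. This proves (4).

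*Step 1: concave expansion.* Let $\Phi_Y$ be the distribution function of $p_Y$. Then

$$F(h)=E\Phi_Y(\min(h-Y)),\qquad G(h)=1-E\Phi_Y(\max(h-Y)).$$

Define

$$A(h)=E[p_Y(-\max Y)\{\min(h-Y)+\max Y\}],$$
$$B(h)=-E[p_Y(-\min Y)\{\max(h-Y)+\min Y\}].$$

Both functionals are concave and Lipschitz, and both vanish at $0$. Since $p_Y$ is $L$-Lipschitz, (4) gives

$$D(h)-D(0)=2G(0)A(h)+2F(0)B(h)+O(\|h\|_\infty^2).$$

Let $A'(h)=\lim_{u\downarrow0}A(uh)/u$, and define $B'$ likewise. For $h\in\mathcal H$ and small $u$, we have $uh\in\lambda(\Gamma)$ by (2). Maximality at zero therefore gives $G(0)A'(h)+F(0)B'(h)\le0$. Concavity gives $B\le B'$. Consequently,

$$D(0)-D(h)\ge2G(0)\{A'(h)-A(h)\}-C\|h\|_\infty^2.\tag{5}$$

*Step 2: the cost of a slope.* By concavity, the integrand defining $A'(h)-A(h)$ is nonnegative for every $Y$. Suppose $Y$ has a unique maximizer $\tau\in(0,1)$. The right derivative of $u\mapsto\min(uh-Y)$ at zero is then $h(\tau)$. So the integrand equals $p_Y(-\max Y)\Delta(h)$, where

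$$\Delta(h)=\max_t\{h(\tau)-h(t)-Y(\tau)+Y(t)\}.\tag{6}$$

Since $\dot Y(\tau)=0$, we have $\Delta(h)\ge-\dot h(\tau)v-Rv^2$ whenever $\tau+v\in[0,1]$. Put

$$S=\{\tau\in(0,1):|\dot h(\tau)|\le8R\min(\tau,1-\tau)\}.$$

For $\tau\in S$, the choice $v=-\dot h(\tau)/(8R)$ is allowed and gives $\Delta(h)\ge\dot h(\tau)^2/(10R)$. By (C),

$$A'(h)-A(h)\ge\frac{\nu}{10R}\int_S\dot h^2.$$

*Step 3: the endpoints.* Let $a=|\dot h(0)|/R\le1$. Then $R(a-\tau)\le|\dot h(\tau)|\le R(a+\tau)$. Thus $(0,1/2]\setminus S\subset(0,a/7)$, and this set contributes at most $64R^2a^3/343$ to $\int\dot h^2$. The interval $(a/7,a/2)$ lies in $S$ and contributes at least $5R^2a^3/56$. The first amount is at most three times the second.

The same argument applies on $[1/2,1)$, so $\int_S\dot h^2\ge\frac14\|\dot h\|_2^2$. With (5), this gives

$$\|\dot h\|_2^2\lesssim D(0)-D(h)+\|h\|_\infty^2.$$

Finally, use $\|h\|_\infty^2\le\|h\|_2^2+2\|h\|_2\|\dot h\|_2$ and absorb the cross term by Young's inequality. ∎

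### A.3. Proof of Proposition 3

On constant functions $z$, both $F$ and $G$ have Lipschitz derivatives, and $D$ is maximal at zero. Hence $D(z)\ge D(0)-Cz^2$. Also $D(0)\gtrsim1$ by (A2). For small $z$, (4) then gives

$$\min\{F(z),G(z)\}\ge D(z)/2\ge D(0)/4.$$

The outlier $\sigma_{-z}$ corresponds to $\xi\equiv z$. Under the mixture, the depth of $z$ is at least $(1-\varepsilon)^2D(z)+2\varepsilon(1-\varepsilon)$.

Let $h\ne z$ belong to $\lambda(\Gamma)$. If $h(t)<z$ for some $t$, the band of $z$ and $\xi$ can contain $h$ only when $\xi(t)<z$. This has probability at most $1-G(z)$. If $h(t)>z$ for some $t$, the corresponding bound is $1-F(z)$. The depth of $h$ is therefore at most

$$(1-\varepsilon)^2D(0)+2\varepsilon(1-\varepsilon)\{1-D(0)/4\}.$$

So the depth of $z$ exceeds that of $h$ by at least $\varepsilon D(0)/4-Cz^2$. This is positive when $z$ is a sufficiently small constant multiple of $\sqrt\varepsilon$. ∎

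### A.4. Proof of Proposition 4

Condition (A1) follows from (2). Symmetry gives $G(h)=F(-h)$. Put

$$F_0=F(0)=\tfrac12-\tfrac12E\max Y\ge\tfrac7{16}.$$

Since $p(-\max Y)=1/2$, condition (C) holds.

Suppose $|h(t)|>1/2$ for some $t$. Then $u=P(\xi(t)\le h(t))$ satisfies $|u-1/2|\ge1/4$. Hence $D(h)\le2u(1-u)\le48/128$, whereas $D(0)\ge49/128$.

Now let $\|h\|_\infty\le1/2$ and $\omega=\omega(h)$. With $\Delta$ as in (6), we have $0\le\Delta(\pm h)\le\omega$ and

$$F(\pm h)=F_0\pm\tfrac12Eh(\tau)-\tfrac12E\Delta(\pm h).$$

Put $d=\frac12E\{\Delta(h)+\Delta(-h)\}$. Then $F(h)+G(h)=2F_0-d$, so $d\le2F_0$. By (4),

$$D(0)-D(h)=\tfrac12d(4F_0-d)+\tfrac12\{F(h)-G(h)\}^2\ge F_0d+\tfrac12\{F(h)-G(h)\}^2.$$

For $0\le\ell\le1$, let $\omega_\ell(\tau)$ be the oscillation of $h$ on $[\tau-\ell,\tau+\ell]\cap[0,1]$. Equation (6) gives $\Delta(h)+\Delta(-h)\ge\omega_\ell(\tau)-R\ell^2$.

Each value of $h$ is attained in this window for a set of $\tau$ of measure at least $\ell$. By Fubini's theorem, $\int_0^1\omega_\ell\ge\ell\omega$. Take $\ell=\omega/(2R+1)$. Since $\Delta\ge0$ and the density of $\tau$ is bounded below, we obtain $d\gtrsim\omega^2$.

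Moreover, $|F(h)-G(h)-Eh(\tau)|\le\omega/2$ and $\|h\|_\infty\le|Eh(\tau)|+\omega$. It follows that $D(0)-D(h)\gtrsim\|h\|_\infty^2$.

Together, the two cases show that zero is the unique maximizer and that $D$ decays quadratically in $\|\cdot\|_2$ on $\mathcal H$. Proposition 2 now gives (A2). ∎

## Appendix B. Proofs of the upper bound and of consistency

### B.1. Reduction to the warpings

Put $\psi=V_g^{-1}$. For a clean curve, a change of variables gives $V_{f_i}=V_g\circ\gamma_i$. Therefore

$$\gamma_i^*=\gamma_i^{-1}\circ\psi,\qquad \hat c_i=c_i,\qquad \hat e_i=e_i,\qquad m_i=g\circ\psi.$$

Clean curves form a strict majority. So $m=g\circ\psi$, and $\psi$ is admissible.

Let $x$ be admissible and put $\theta=x\circ\psi^{-1}$. Two strict majorities intersect, so $\theta\circ\gamma_i\in\Gamma_M$ for some clean $i$. Under (A1), this implies $\lambda(\theta)\in\mathcal H$.

We have $\lambda(x\circ\psi^{-1})=\lambda(x)\circ\psi^{-1}+\lambda(\psi^{-1})$. The kernel $k_b$ is unchanged when all of its arguments are reparametrized in the same way, or when the same function is added to all of them. The criterion in Step 4 therefore equals

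$$\widetilde D(\lambda(\theta)):=D_{n,b}(\lambda(\theta);\tilde\xi_1,\dots,\tilde\xi_n),\qquad \tilde\xi_i=\lambda(\gamma_i^*\circ\psi^{-1}),$$

and $\tilde\xi_i=\xi_i$ for clean $i$.

Put $\hat\theta=\bar\gamma_n\circ\psi^{-1}$ and $\hat h=\lambda(\hat\theta)$. Then

$$\widetilde D(\hat h)\ge\widetilde D(0)-1/n,\qquad \hat g=\hat c\,(g\circ\hat\theta^{-1})+\hat e,\qquad \tilde\gamma_i=\hat\theta\circ\gamma_i\ \ (i\text{ clean}).\tag{7}$$

For $b>0$ and $M<\infty$, the choice in Step 4 can be made measurably. The criterion is continuous by Proposition 1, and $\Gamma_M$ is open in the separable group of $C^3$ diffeomorphisms. It therefore suffices to search over $x=\mu\circ\gamma_i^*$, with $i\le n$ and $\mu$ in a fixed countable dense set.

### B.2. Proof of Theorem 1(a)

The choice of $b$ ensures that

$$b^s=r,\qquad \varepsilon/b\le r,\qquad (nb)^{-1/2}\le r,\qquad 1/n\le r^2,\qquad nb\ge n^{2/3}.$$

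*Step 1: random fluctuations.* Let $\widehat D(h)=D_{n,b}(h;\xi_1,\dots,\xi_n)$ be the criterion before contamination. Put $\mathcal H_\rho=\{h\in\mathcal H:\|h\|_H\le\rho\}$ and

$$W(\rho)=\sup_{h\in\mathcal H_\rho}|(\widehat D-D_b)(h)-(\widehat D-D_b)(0)|.$$

We claim that

$$\{EW(\rho)^2\}^{1/2}\lesssim\rho r.\tag{8}$$

A U-statistic of order $j$ is an average, over permutations of the sample, of means of $\lfloor n/j\rfloor$ i.i.d. terms (Hoeffding, 1963). By convexity, it suffices to prove (8) for one such mean.

The unit ball of $\|\cdot\|_H$ can be covered by $\exp(C/\delta)$ uniform balls of radius $\delta\le1$ (Birman and Solomjak, 1967). We can thus choose uniform $\sqrt2\rho2^{-k}$-nets $\mathcal N_k\subset\mathcal H_\rho$ with $\mathcal N_0=\{0\}$ and $\log|\mathcal N_k|\lesssim2^k$. Link each point of $\mathcal N_k$ to a nearest point of $\mathcal N_{k-1}$.

By Proposition 1, the increment of $k_b$ along a link is bounded by $C\rho2^{-k}/b$ and has variance at most $C\rho^24^{-k}/b$. Apply Bernstein's inequality and a union bound. The largest increment of the centered mean at level $k$ then has $\mathbb L^2$ norm at most

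$$C\rho2^{-k}\left(\sqrt{\frac{2^k}{nb}}+\frac{2^k}{nb}\right).$$

Sum over $1\le k\le\lceil\log_2n\rceil$. By part 1 of Proposition 1, the distance to the last net contributes at most $C\rho/(nb)$. The total is at most

$$C\rho\left\{(nb)^{-1/2}+\frac{\log n}{nb}\right\}\lesssim\rho r,$$

which proves (8).

*Step 2: outliers and bias.* At most a fraction $j\varepsilon$ of the $j$-subsets contains an outlier. Part 1 of Proposition 1 therefore gives

$$|(\widetilde D-\widehat D)(h)-(\widetilde D-\widehat D)(0)|\lesssim(\varepsilon/b)\|h\|_\infty\lesssim r\|h\|_H.$$

Part 3 gives the same final bound for $D_b-D$. Combining these bounds with (A2) and (7), we get

$$\kappa\|\hat h\|_H^2\le Cr\|\hat h\|_H+W(\|\hat h\|_H)+r^2.$$

For all $k$ beyond a constant, the event $2^{k-1}r<\|\hat h\|_H\le2^kr$ thus implies $W(2^kr)\ge\kappa4^{k-2}r^2$. By (8) and Markov's inequality, this event has probability at most $C4^{-k}$. Summing over $k$ gives

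$$E\|\hat h\|_H\lesssim r.\tag{9}$$

*Step 3: the template and the warpings.* Equation (2) and $\|\hat h\|_\infty\le R$ give

$$\|\hat\theta^{-1}-\gamma_{id}\|_\infty=\|\hat\theta-\gamma_{id}\|_\infty\le\|\dot{\hat\theta}-1\|_2\lesssim\|\hat h\|_H.$$

For clean $i$, (7) gives

$$d_{FR}(\tilde\gamma_i,\gamma_i)=d_{FR}(\hat\theta,\gamma_{id})\le\frac\pi2\big\|\dot{\hat\theta}^{1/2}-1\big\|_2\lesssim\|\hat h\|_H.$$

The effects of contamination, truncation and sampling on $\hat c$ are bounded by

$$E|\hat c-Ec_1|\le2\varepsilon T+LT^{-s}+(Ec_1^2/n)^{1/2}\lesssim r,$$

and the same bound holds for $\hat e$. Finally,

$$\|\hat g-g^*\|_\infty\le|\hat c-Ec_1|+|\hat e-Ee_1|+L\,E(c_1)\|\hat\theta^{-1}-\gamma_{id}\|_\infty.$$

Together with (9), these bounds prove part (a). ∎

### B.3. Proof of Theorem 2

We use the compactness argument of Wald (1949). Let $\zeta_i\in\Lambda$ be the rotation of $\gamma_i^{-1}$. It is the negative of the rotation of $\gamma_i$, so zero is the unique maximizer of the band depth of $\zeta_1$.

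For $x\in\Lambda$ and $\delta>0$, let $I_\delta(x)$ be the indicator that $\min_i\zeta_i-\delta\le x\le\max_i\zeta_i+\delta$. It dominates the band indicator of every $x'$ with $\|x'-x\|_\infty\le\delta$. As $\delta\downarrow0$, it decreases to the band indicator of $x$. Hence each $x\ne0$ has a radius $\delta$ for which the population depth computed with $I_\delta(x)$ is strictly smaller than the depth of zero.

Fix $u>0$. Finitely many of these balls cover the compact set $\{x\in\Lambda:\|x\|_\infty\ge u\}$. Apply the strong law for U-statistics at their centers and at zero. Contamination changes the sample depth by $O(\varepsilon_n)$, uniformly in $x$. By (7), the rotation of $\hat\theta$ almost surely has norm less than $u$ for all large $n$. Thus $\|\hat\theta-\gamma_{id}\|_\infty\to0$ almost surely.

Next,

$$\Big|\hat c-\frac1n\sum_ic_i\Big|\le2\varepsilon_nT_n+\frac1n\sum_ic_i\mathbf 1\{c_i>T_n\}\to0\quad\text{almost surely},$$

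and the same argument applies to $\hat e$. The theorem follows from (7), the strong law and the uniform continuity of $g$. ∎

## Appendix C. Proofs of the lower bound and of the corollary

### C.1. Proof of Theorem 1(b)

*Step 1: a family of laws.* Take $p$ and $\Phi$ from Section 3. Let $\varphi$ be even, smooth and supported in $[-1,1]$, with $\int\varphi=0$ and $\varphi(0)=1$. For $0<a\le a_0$ put

$$p_a(z)=p(z)+a^s\varphi\big((z+\tfrac14)/a\big),$$

and let $p_0=p$. Choose $a_0\le1/4$ with $a_0^s\|\varphi\|_\infty\le1/4$. The $p_a$ are then densities with uniformly bounded Hölder norms of order $s$. Since $s\ge1$, their derivatives are also uniformly bounded. Their distribution functions satisfy $\Phi_a(\pm1/4)=\Phi(\pm1/4)$.

Let $Q_a$ be the law of the following random function.

* With probability $1-\eta$, it is a constant with density $p$.
* With probability $\eta$, it is $Z+\frac14\cos2\pi t$, where $Z$ has density $p_a$.

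Write $D^{(a)}$ for its depth, and $D^\flat$ for the depth when $\eta=0$. Condition on the types of the curves and apply (3). This shows that $D^{(a)}-D^\flat$ is bounded by $C_0\eta$ and is $C_0\eta$-Lipschitz in the uniform norm, where $C_0$ depends on neither $a$ nor $\eta$. Below, $\eta$ is fixed and small enough in terms of $s$ and $J$.

*Step 2: the deepest constant.* Define

$$\Psi(u,v)=\sum_{j=2}^J\{1-(1-u)^j-(1-v)^j+(1-u-v)^j\}.$$

For $u,v\ge0$ with $u+v\le1$, we have $\partial_u\Psi\ge2v$ and $\partial_v\Psi\ge2u$. Inclusion–exclusion gives

$$D^\flat(h)=\Psi\big(\Phi(\min h),1-\Phi(\max h)\big).$$

Under $Q_a$, every curve is largest at $t=0$ and smallest at $t=1/2$. A band therefore contains a constant $z$ exactly when one curve lies below $z$ and one lies above it. Hence $D^{(a)}(z)=\Psi(F(z),G(z))$, where

$$F(z)=(1-\eta)\Phi(z)+\eta\Phi_a(z-\tfrac14),\qquad G(z)=1-(1-\eta)\Phi(z)-\eta\Phi_a(z+\tfrac14).$$

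On $[-1/4,1/4]$, the function $D^\flat(z)=\sum_j\{1-\Phi(z)^j-(1-\Phi(z))^j\}$ has second derivative at most $-1$. On this interval, $F$ and $G$ are within $O(\eta)$ of $\Phi$ and $1-\Phi$ in $C^2$. So for small $\eta$, the second derivative of $D^{(a)}(z)$ lies in $[-C,-1/2]$ there.

Moreover,

$$F(0)=G(0),\qquad F'(0)=\tfrac12+\eta a^s,\qquad G'(0)=-\tfrac12.$$

Since $\Psi$ is symmetric, the derivative of $D^{(a)}(z)$ at zero is $\eta a^s\,\partial_u\Psi(F(0),F(0))\asymp a^s$. After decreasing $a_0$, the maximizer $z_a$ on $[-1/4,1/4]$ is interior and satisfies

$$z_0=0,\qquad z_a\asymp a^s,\qquad D^{(a)}(z_a)-D^{(a)}(z)\ge(z-z_a)^2/4.\tag{10}$$

*Step 3: general competitors.* Let $h$ be continuous. Suppose first that $\|h\|_\infty\le1/4$, and put $z=\min h$. The bound on $\partial_v\Psi$ gives $D^\flat(z)-D^\flat(h)\ge3\omega(h)/8$. By the Lipschitz bound in Step 1, $D^{(a)}(z)-D^{(a)}(h)\ge\omega(h)/4$ for small $\eta$.

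If instead $\|h\|_\infty>1/4$, then $D^\flat(h)\le D^\flat(1/4)\le D^\flat(0)-1/32$. So $D^{(a)}(0)-D^{(a)}(h)\ge1/64$ for small $\eta$.

Combining the two cases with (10), we obtain

$$D^{(a)}(z_a)-D^{(a)}(h)\gtrsim\min\{1,\ \omega(h)+\|h-z_a\|_\infty^2\}.\tag{11}$$

*Step 4: membership in $\mathcal P$.* Let the observed curve $f$ be the warping with $\lambda(f^{-1})\sim Q_a$. It follows (1) with

$$g=g_a=\sigma_{-z_a},\qquad \gamma=\sigma_{z_a}\circ f,\qquad c=1,\qquad e=0.$$

Here $\lambda(\gamma^{-1})=\lambda(f^{-1})\circ\sigma_{-z_a}-z_a$. The conditional densities in (A1) are therefore translates of $p$ and $p_a$. By (2), conditions (A1) and (A3) hold for large $M$ and $L$, uniformly in $a$.

The depth in this model is $D(h)=D^{(a)}(h\circ\sigma_{z_a}+z_a)$. By (11),

$$D(0)-D(h)\gtrsim\min\{1,\ \omega(h)+\|h\|_\infty^2\}.$$

In particular, $\gamma_{id}$ is the unique median. For $h\in\mathcal H$, integration by parts gives

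$$\|\dot h\|_2^2=\{h(1)-h(0)\}\dot h(1)-\int_0^1\{h-h(0)\}\ddot h\le2R\,\omega(h).$$

Also $\|h\|_H^2\le2R^2$. Hence (A2) holds for small $\kappa$. By (10), $\|g_a-g_0\|_\infty\gtrsim a^s$.

*Step 5: two indistinguishable models.* Direct integration gives

$$\chi^2(Q_a,Q_0)\lesssim a^{2s+1},\qquad \mathrm{TV}(Q_a,Q_0)\lesssim a^{s+1}.$$

First take $a$ to be a small constant multiple of $n^{-1/(2s+1)}$, with no contamination. The laws of the two samples are then within $1/4$ in total variation.

Next, if $\varepsilon>0$, take $a$ to be a small constant multiple of $\varepsilon^{1/(s+1)}$, so that $\mathrm{TV}(Q_a,Q_0)\le\varepsilon/4$. Couple the two samples optimally, curve by curve. By Markov's inequality, they differ in more than $\varepsilon n$ places with probability at most $1/4$. Under $Q_a$, let the adversary substitute the coupled $Q_0$ sample whenever its budget allows. The laws of the observations are again within $1/4$ in total variation.

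In either case, the triangle inequality shows that the two risks of any estimator sum to at least $\frac34\|g_a-g_0\|_\infty\gtrsim a^s$. The two choices of $a$ give the two terms in $r$. ∎

### C.2. Proof of Corollary 1

The upper bound follows from Proposition 2 and Theorem 1(a).

For the lower bound, replace $\cos2\pi t$ in C.1 by $\cos2\pi(t-\Theta)$, with $\Theta$ independent and uniform on $(0,1)$. The functions $F(z)$ and $G(z)$ do not change. The identity $D^{(a)}(z)=\Psi(F(z),G(z))$ now follows from (4), and the rest of C.1 applies unchanged.

It remains to verify (C). A nonconstant curve $\lambda(\gamma^{-1})$ has the unique maximizer $\sigma_{z_a}(\Theta)$, whose density is bounded below. The conditional density of its maximum at zero is $p_a(z_a-1/4)\ge1/4$. Finally, $G(z_a)$ is bounded below. Thus (C) holds with a constant $\nu$ that does not depend on $a$. ∎
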